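\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\ML}[1]{\mathsf{ML}^{#1}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\N}{\mathbb N}
\newcommand{\lepoly}{\leq_{poly}}
\newcommand{\lelin}{\leq_{lin}}
\newcommand{\leexpr}{\leq_{expr}}

\title{Concatenation Determines the Relative Succinctness of Modal Logics
Defined by Finite Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Concatenation Determines Relative Succinctness}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A language $L$ defines a modal operator that ranges over the ends of all paths
labelled by a word of $L$. Schnoor used finite languages to realize every
countable partial order as a succinctness order of modal logics, and asked for a
characterization of relative succinctness in this setting. We give one for
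arbitrary sets of finite languages: a polynomial translation exists exactly when
the nonempty source languages are concatenations of boundedly many target
languages, and otherwise there is an exponential gap. We use it to strengthen his
theorem in two directions. First, every nested pair of countable preorders is
realized simultaneously by the succinctness and expressiveness of logics with
finitely many operators each. Second, with countably many operators and one
accessibility relation, equally expressive logics realize exactly the preorders
that embed into the big-$O$ preorder. These include all preorders of size
$\aleph_1$, and no family of equally expressive logics with countably many
formulas realizes any other.
\end{abstract}

\section*{Introduction}

Two modal logics that express the same properties may need formulas of very
different sizes to do so. French, van der Hoek, Iliev and Kooi~\cite{FHIK13}
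proved several exponential gaps of this kind, among them one for the operator
``everybody knows,'' using the formula size games of Adler and
Immerman~\cite{AI03}. Van der Hoek and Iliev~\cite{HI14} found logics that are
each exponentially more succinct than the other. Fern\'andez-Duque and
Iliev~\cite{FI17} separated the closure modality from the limit-point modality.
Berkholz, Kuske and Schwarz~\cite{BKS25} showed that the finite complete Boolean
bases give exactly two succinctness classes of the modal logic K. See~\cite{Pfa26}
for extensions to other frame classes and~\cite{BCGM26} for a survey.

Much more happens when the modal operators vary. Schnoor~\cite{Sch14} proved that
every countable partial order is the succinctness order of a family of equally
expressive bimodal logics, and the expressiveness order of a second family. His
operators $\Box_L$ are given by finite languages $L$ of alternating words. The
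construction represents the order by inclusion between subsets of $\N$, and the
logic for an element has an operator for every element below it.

This leaves three questions. Can succinctness be characterized for general sets
of languages? (This is asked in the conclusion of~\cite{Sch14}, together with the
same question for expressiveness.) Do orders such as $\mathbb Q$ need logics with
infinitely many operators? And which orders, countable or not, occur at all? We
obtain the following answers.

\begin{enumerate}
\item For sets $\cL$ and $\cK$ of finite languages, the logic of $\cL$ translates
polynomially into that of $\cK$ if and only if, for some $c$, every nonempty
member of $\cL$ is a concatenation of at most $c$ members of $\cK$. Otherwise
there is an exponential gap. This also holds for infinite languages if no member
of $\cK$ contains the empty word.
\item Finitely many operators per logic suffice for every countable preorder, and
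succinctness and expressiveness can be prescribed together in one family. With
finite languages the number of operators cannot be bounded uniformly. If
operators may test a variable-free formula, then for succinctness it suffices to
add one operator to unimodal logic.
\item The succinctness preorders of equally expressive logics with countably many
formulas are exactly the preorders that embed into the big-$O$ preorder on
functions. All of them arise from finite languages over a single letter, and they
include every preorder of size at most $\aleph_1$.
\end{enumerate}

The main work is a lower bound against an arbitrary set of target operators. We
construct models in stages, and show that a formula singling out a designated
world must contain two disjoint subformulas that do the same at the preceding
stage. If it does not, one branch of the formula acts as a simple automaton, from
which we read off a factorization of the source language. Extra edges that make
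unwanted modal steps useless appear already in~\cite{Sch14} as ``false paths.''
The size of formulas that single out a world was studied by Figueira and
Gor\'in~\cite{FG10}.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the
main results. Section~\ref{sec:chains} introduces the automata,
Section~\ref{sec:lower} contains the model construction and the lower bound, and
Section~\ref{sec:orders} describes how we represent preorders.
Section~\ref{sec:conclusion} says what remains open. The proofs are in the
appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\N=\{1,2,\dots\}$ and $\Sigma=\{1,\dots,n\}$, and fix a countably infinite
set of variables. A Kripke model consists of a set of worlds, a set of $a$-edges
for each $a\in\Sigma$, and for each world its \emph{valuation}, the set of
variables true there. For $w\in\Sigma^*$, a world $v'$ is a \emph{$w$-successor}
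of $v$ if a path from $v$ to $v'$ is labelled $w$. In particular, $v$ is its own
$\epsilon$-successor. For $L\subseteq\Sigma^*$, an \emph{$L$-successor} is a
$w$-successor for some $w\in L$.

\begin{definition}[\cite{Sch14}]
For a set $\cL$ of languages, the formulas of $\ML\cL$ are built from variables
by $\neg$, $\vee$ and the operators $\Box_L$ with $L\in\cL$. The formula
$\Box_L\varphi$ holds at $v$ if $\varphi$ holds at all $L$-successors of $v$.
\end{definition}

We use the usual abbreviations, including $\Diamond_L=\neg\Box_L\neg$. Standard
modal logic $\mathsf{ML}_n$ is given by the languages $\{1\},\dots,\{n\}$. The
\emph{size} of a formula is the number of nodes of its syntax tree, and its
\emph{modal depth} is the largest number of modal operators on a branch.
Equivalence always means equivalence over all Kripke models.

\begin{definition}
Let $\mathsf A$ and $\mathsf B$ be logics.
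\begin{itemize}
\item $\mathsf A\leexpr\mathsf B$ if every $\mathsf A$-formula has an equivalent
$\mathsf B$-formula. We write $\lepoly$ ($\lelin$) if the latter can be chosen of
size polynomial (linear) in the size of the former.
\item There is an \emph{exponential gap} from $\mathsf A$ to $\mathsf B$ if there
are $\mathsf A$-formulas $\varphi_i$ of size $O(i)$ such that no
$\mathsf B$-formula of size less than $2^i$ is equivalent to $\varphi_i$.
\end{itemize}
A family $(\mathsf A_s)_{s\in S}$ \emph{realizes} a preorder $\preceq$ on $S$ if
$\mathsf A_s\lelin\mathsf A_t$ whenever $s\preceq t$, and there is an exponential
gap from $\mathsf A_s$ to $\mathsf A_t$ whenever $s\not\preceq t$.
\end{definition}

An exponential gap excludes $\lepoly$. For equally expressive logics, it makes
$\mathsf A$ exponentially more succinct than $\mathsf B$ in the sense
of~\cite{Sch14}.

For a language $L$ and a set of languages $\cK$, let $\ell_\cK(L)$ be the least
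$d\ge0$ such that $L=K_1\cdots K_d$ with $K_1,\dots,K_d\in\cK$, or $\infty$ if
there is no such $d$. The empty concatenation is $\{\epsilon\}$.

\section{Main Results}\label{sec:main}

\subsection{A Characterization of Succinctness}

In the following theorem, the sets $\cL$ and $\cK$ may be infinite and need not
contain the standard operators.

\begin{theorem}\label{thm:char}
Let $\cL$ and $\cK$ be sets of languages over $\Sigma$. Assume that every member
of $\cL$ is finite, or that no member of $\cK$ contains $\epsilon$.
\begin{enumerate}
\item If there is $c\in\N$ with $\ell_\cK(L)\le c$ for all nonempty $L\in\cL$,
then $\ML\cL\lelin\ML\cK$.
\item Otherwise there is an exponential gap from $\ML\cL$ to $\ML\cK$.
\end{enumerate}
\end{theorem}

The lower bound persists if the target logic has arbitrary Boolean connectives.
If the members of $\cL$ are finite, it needs only five variables
(Remark~\ref{rem:five}). The theorem also makes $\lepoly$ decidable for finite
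sets of finite languages, since each factor other than $\{\epsilon\}$ increases
the maximal word length.

\subsection{Finitely Many Operators}

The relation $\lepoly$ is contained in $\leexpr$. For countable families this is
the only constraint on the two preorders.

\begin{theorem}\label{thm:finite}
Let $\preceq$ and $\sqsubseteq$ be preorders on a countable set $S$ such that
$s\preceq t$ implies $s\sqsubseteq t$. There are finite sets $\cL_s$ of finite
languages over $\{1,2\}$ such that:
\begin{enumerate}
\item $(\ML{\cL_s})_{s\in S}$ realizes $\preceq$.
\item $\ML{\cL_s}\leexpr\ML{\cL_t}$ if and only if $s\sqsubseteq t$. In that
case, formulas of size $k$ have translations of size $2^{O(k)}$.
\end{enumerate}
If $\sqsubseteq$ is $S\times S$, all $\cL_s$ can be chosen to contain $\{1\}$ and
$\{2\}$.
\end{theorem}

The two families in the main theorem of~\cite{Sch14} correspond to the extreme
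cases in which $\sqsubseteq$ is $\preceq$ or $S\times S$. In these cases,
Theorem~\ref{thm:finite} adds that each logic has only finitely many operators.
``Finitely many'' cannot be improved to ``boundedly many,'' even for the order
$(\N,\le)$.

\begin{proposition}\label{prop:acc}
Let $k\in\N$, and let $\cL_1,\cL_2,\dots$ be sets of at most $k$ finite languages
each, with $\ML{\cL_1}\lepoly\ML{\cL_2}\lepoly\cdots$. Then there is $j$ such that
$\ML{\cL_i}\lepoly\ML{\cL_j}$ for all $i$.
\end{proposition}

A bound becomes possible for another simple kind of operator. For a formula
$\gamma$ built from $\top$ by $\neg$, $\vee$ and $\Box$, let
$\mathsf{ML}_1[\gamma]$ be $\mathsf{ML}_1$ with one more unary operator
$\boxdot_\gamma$, where $\boxdot_\gamma\varphi$ means
$\gamma\to(\varphi\wedge\Box\varphi)$. This operator is given by a successor
selection function in the sense of~\cite{Sch14}, and it adds no expressive power.

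\begin{theorem}\label{thm:one}
Every countable preorder is realized by a family of logics of the form
$\mathsf{ML}_1[\gamma]$.
\end{theorem}

\subsection{Uncountable Orders}

A \emph{countable logic} is any nonempty countable set of formulas, each of which
has a size in $\N$ and a class of models. It need not be a modal logic. The next
theorem shows that unimodal logics already produce every succinctness preorder
that equally expressive countable logics can produce.

\begin{theorem}\label{thm:exact}
For a preorder $\preceq$ on a set $S$ of any cardinality, the following are
equivalent.
\begin{enumerate}
\item There are equally expressive countable logics $\mathsf A_s$ such that
$\mathsf A_s\lepoly\mathsf A_t$ if and only if $s\preceq t$.
\item There are functions $f_s\colon\N\to\N$ such that $f_s=O(f_t)$ if and only
if $s\preceq t$.
\item There are sets $\cL_s$ of finite languages over the one-letter alphabet,
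each containing $\{1\}$, such that $(\ML{\cL_s})_{s\in S}$ realizes $\preceq$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:large}
Every preorder of size at most $\aleph_1$ satisfies the conditions of
Theorem~\ref{thm:exact}. If infinite languages and uncountable sets $\cL_s$ are
allowed, every preorder of size at most $2^{\aleph_0}$ is realized by equally
expressive logics $\ML{\cL_s}$ over one letter.
\end{corollary}

The construction of~\cite{Sch14} does not reach the ordinal $\omega_1$, which does
not embed into $(\mathcal P(\N),\subseteq)$. For the same reason there is no
analogue for expressiveness with finite languages, since each such logic defines
a subset of the countably many properties definable in $\mathsf{ML}_n$. The first
statement of the corollary fails for $\aleph_2$ under the continuum hypothesis,
by counting the functions in condition~2.

\section{Chains on Colored Words}\label{sec:chains}

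In this section and the next, we fix a language $L$ and a set of languages $\cK$
such that $L$ and each member of $\cK$ contain a nonempty word. We work in one of
two cases, choosing the first if both apply:
\begin{description}
\item[(F)] $L$ is finite.
\item[(E)] No member of $\cK$ contains $\epsilon$.
\end{description}
Fix a nonempty word $u=u_1\cdots u_m\in L$, of maximal length in case (F).

Let $q_1$ and $q_2$ be variables. A \emph{color} is a subset of $\{q_1,q_2\}$. A
\emph{colored word} is a sequence $x=c_0a_1c_1a_2\cdots c_{k-1}a_k$ of colors
$c_j$ and letters $a_j$, with $k\ge1$. Its \emph{positions} are $0,\dots,k$.
Position $j<k$ has color $c_j$, and position $k$ has no color. We call $x$
\begin{itemize}
\item \emph{plain} if $c_0=\emptyset$;
\item \emph{valid} if $a_1\cdots a_k=w_1w_2w_3$ with $w_1,w_2,w_3\in L$,
$w_3\ne\epsilon$, $q_1\in c_{|w_1|}$ and $q_2\in c_{|w_1w_2|}$.
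\end{itemize}
Valid plain words exist, for instance with underlying word $uuu$. The following
automata describe what a single branch of a formula can test in our models.

\begin{definition}
A \emph{chain} of length $d\ge1$ consists of languages $K_1,\dots,K_d\in\cK$, sets
of colors $T_1,\dots,T_{d-1}$, and a set $J\subseteq\{1,\dots,d\}$. A \emph{run}
on $x$ is a sequence of positions
\[0=n_0\le n_1\le\dots\le n_{e-1}<n_e=k\qquad\text{with } e\in J\]
such that $a_{n_{j-1}+1}\cdots a_{n_j}\in K_j$ for $1\le j\le e$, and
$c_{n_j}\in T_j$ for $1\le j<e$. The chain is \emph{exact} if a plain word has a
run precisely when it is valid.
\end{definition}

An exact chain must check $q_1$ at one fixed step and $q_2$ at another. The steps
in between give a factorization of $L$.

\begin{lemma}\label{lem:chain}
If there is an exact chain of length $d$, then $\ell_\cK(L)\le d$.
\end{lemma}

\section{Succinctness for Operators Defined by Languages}\label{sec:lower}

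\subsection{Model Construction}

With further distinct variables $p_0,p_1,\dots$ and $r_1,r_2,\dots$, put
$\varphi_0=p_0$ and
\begin{align*}
\theta_i&=\Diamond_L\bigl(q_1\wedge\Diamond_L(q_2\wedge\Diamond_L\varphi_i)\bigr),\\
\varphi_{i+1}&=p_{i+1}\wedge\Box_L(r_{i+1}\to\theta_i).
\end{align*}
The size of $\varphi_i$ is linear in $i$ and does not depend on $L$.

We define models $M_i$ with designated worlds $o_i$. The model $M_0$ has two
worlds $o_0$ and $o'$, with $a$-edges from both to $o'$ for every letter $a$.
Their valuations are $\{p_0\}$ and $\emptyset$, respectively.

The model $M_{i+1}$ contains $M_i$, whose worlds we call \emph{old}. Old worlds
keep their valuations and get no new outgoing edges. We add the following
\emph{middle} worlds, each of which has a color.
\begin{enumerate}
\item For each color $c$, a \emph{hub} $h_c$ of color $c$.
\item For each colored word $x=c_0a_1\cdots c_{k-1}a_k$, a world $x$ of color
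$c_0$. Its \emph{main edge} is an $a_1$-edge to the world
$c_1a_2\cdots c_{k-1}a_k$ if $k>1$, and to $o_i$ if $k=1$.
\item A world $b$ of color $\emptyset$. For every invalid plain word $x$, it has
an edge with the same label and target as the main edge of $x$.
\item For each valid plain word $x$, a world $g_x$ of color $\emptyset$. It has
copies of the edges of $b$, and a copy of the main edge of $x$.
\end{enumerate}
The \emph{background} $Z$ consists of the hubs and all old worlds except $o_i$.
For every letter $a$, we add $a$-edges from every middle world to every world of
$Z$.

Finally, we add two \emph{stems} $y_0,\dots,y_{m-1}$ and $z_0,\dots,z_{m-1}$, each
a path labelled $u_1\cdots u_{m-1}$. Both $y_{m-1}$ and $z_{m-1}$ have $u_m$-edges
to all $g_x$. In addition, $z_{m-1}$ has a $u_m$-edge to $b$. We put
$o_{i+1}=y_0$.

At the new worlds, exactly the following variables are true. Each middle world
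satisfies the variables in its color. The variable $p_{i+1}$ holds at $y_0$ and
$z_0$. The variable $r_{i+1}$ holds at all middle worlds in case (F), and at $b$
and all $g_x$ in case (E).

Every world of $M_i$ has an outgoing edge. The world $o_i$ has no incoming edge
in $M_i$, and it satisfies neither $q_1$ nor $q_2$. We use three properties of
$M_{i+1}$.
\begin{description}
\item[(P1)] No edge leaves $Z$. For every nonempty word $w$, every world of $Z$
is a $w$-successor of every middle world, by a path through hubs.
\item[(P2)] A path from a middle world to $o_i$ avoids $Z$, so it uses only main
edges and their copies. Read as colored words, the paths from $b$ to $o_i$ are
exactly the invalid plain words. Those from $g_x$ to $o_i$ are these words and $x$.
\item[(P3)] Call a middle world \emph{ordinary} if it has the same valuation as
the hub of its color. For $K\in\cK$, every $K$-successor of a middle world is old
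or ordinary.
\end{description}
For (P3), note that in case (F) all middle worlds are ordinary. In case (E) the
exceptions are $b$ and the $g_x$, which no nonempty path from a middle world
reaches.

A formula \emph{isolates} a world of a model if it holds there and nowhere else.

\begin{lemma}\label{lem:isolates}
The formula $\varphi_i$ isolates $o_i$ in $M_i$.
\end{lemma}

\subsection{Formulas on our Models}

An \emph{extended formula} is built from variables by arbitrary Boolean
connectives, including constants, and the operators $\Diamond_K$ with $K\in\cK$.
Its \emph{weight} is the number of occurrences of variables in it. It is
\emph{shallow} if its modal depth is less than $\ell_\cK(L)$. By subformulas we
mean occurrences in the syntax tree, so any two are nested or disjoint.

The next two lemmas concern $M_{i+1}$. The stems force a single subformula to
handle all valid words at once.

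\begin{lemma}\label{lem:stem}
An extended formula with different truth values at $y_0$ and $z_0$ has a
subformula that is true at $b$ and false at every $g_x$.
\end{lemma}

A shallow formula cannot do this along one branch, because that branch would be
an exact chain.

\begin{lemma}\label{lem:double}
A shallow extended formula that is true at $b$ and false at every $g_x$ has two
disjoint subformulas, each of which isolates $o_i$ in $M_i$.
\end{lemma}

Induction now gives the lower bound behind Theorems~\ref{thm:char}
and~\ref{thm:one}.

\begin{theorem}\label{thm:lower}
Under the assumptions of Section~\ref{sec:chains}, every shallow extended formula
that isolates $o_i$ in $M_i$ has weight at least $2^i$.
\end{theorem}

\section{Finite Representations of Countable Preorders}\label{sec:orders}

To use finitely many operators, we describe each element of a preorder by a
finite object. The next lemma is a form of a known fact, namely that finite sets
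of words compared by prefixes form a universal order. See Hubi\v cka and
Ne\v set\v ril~\cite{HN10}. We include a proof of the form that we need.

\begin{lemma}\label{lem:prefix}
For every countable preorder $(S,\preceq)$ there are finite sets
$D_s\subseteq\{1,2\}^+$ and infinite words $\xi_s\in\{1,2\}^\N$ such that:
\begin{enumerate}
\item If $s\preceq t$, then every word of $D_s$ has a prefix in $D_t$.
\item $\xi_s$ has a prefix in $D_t$ if and only if $s\preceq t$.
\end{enumerate}
\end{lemma}

For Theorem~\ref{thm:one} we read $D_s$ as a formula in disjunctive normal form.
For Theorem~\ref{thm:finite} we turn it into a set of generators of a monoid.

\begin{lemma}\label{lem:monoid}
For every countable preorder $(S,\preceq)$ there are finite sets
$A_s\subseteq\{1,2\}^+$ such that $A_s\subseteq A_t^*$ if and only if $s\preceq t$.
\end{lemma}

We apply this lemma to both preorders of Theorem~\ref{thm:finite}. The words for
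$\sqsubseteq$ become singleton languages, which control expressiveness. The words
for $\preceq$ become larger languages, which are expressible in every logic of
the family and affect only succinctness.

\section{Conclusion}\label{sec:conclusion}

Theorem~\ref{thm:char} settles the succinctness part of the question
in~\cite{Sch14} for finite languages, the class studied there, and also for
languages without the empty word. It does not cover the case in which $\cL$ has an
infinite member and some member of $\cK$ contains $\epsilon$.

We have not characterized expressiveness. The obvious candidate, that each source
language is a finite union of concatenations of target languages, is not a
necessary condition. For $L=\{13,14,23,25\}$, the formula $\Diamond_Lp$ is
equivalent to
\[\Diamond_{\{1,2\}}\bigl(\Diamond_{\{3,4\}}p\wedge\Diamond_{\{3,5\}}p\bigr)
\vee\Diamond_{\{14\}}p\vee\Diamond_{\{25\}}p,\]
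but every concatenation of these five languages that contains $13$ also contains
$24$ or $15$.

\appendix

\section{Proofs of the Lower Bound}

\subsection{Proof of Lemma~\ref{lem:chain}}

\begin{proof}
Some valid plain word has a run, so $J\ne\emptyset$. Let $e_0=\min J$. Every run
has to satisfy the tests $T_1,\dots,T_{e_0-1}$.

For $\alpha\in\{1,2\}$ there is an index $j_\alpha$ with $1\le j_\alpha<e_0$ such
that every color in $T_{j_\alpha}$ contains $q_\alpha$. Otherwise, concatenate
nonempty words from $K_1,\dots,K_{e_0}$. For $j<e_0$, give the position after the
$j$-th factor a color from $T_j$ without $q_\alpha$, and use $\emptyset$
elsewhere. The result is plain and has a run. It is invalid because $q_\alpha$
does not occur, which contradicts exactness.

For $w\in\Sigma^*$, let $x_w$ be the coloring of $uwu$ with $q_1$ exactly at
position $m$ and $q_2$ exactly at position $m+|w|$. This word is plain, and it is
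valid if and only if $w\in L$. Every run on it has $n_{j_1}=m$ and
$n_{j_2}=m+|w|$. Taking $w=u$ shows $j_1<j_2$. Taking an arbitrary $w\in L$ then
shows
\[L\subseteq P:=K_{j_1+1}\cdots K_{j_2}.\]
It remains to prove $P\subseteq L$. Fix $w\in P$ and a corresponding factorization
of $w$.

\smallskip\noindent\emph{Case (E).} Take a run on $x_u$. Its positions increase
strictly, so $\emptyset\in T_j$ for $j_1<j<j_2$. Replace the middle copy of $u$ by
$w$, and steps $j_1+1,\dots,j_2$ of the run by the factorization of $w$. All
factors are nonempty, so every test sees the same color as before. Thus $x_w$ has
a run, and $w\in L$.

\smallskip\noindent\emph{Case (F).} Let $f=\{q_1,q_2\}$. The plain coloring of
$uuu$ with color $f$ at positions $1,\dots,3m-1$ is valid. A run on it has
$n_{j_1}>0$, so $f\in T_j$ for $j_1\le j\le j_2$.

Let $x'$ be $x_u$ with position $m$ recolored $f$, and let $x''$ be $x_u$ with
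position $2m$ recolored $f$. Both are valid and plain, so they have runs $(n'_j)$
and $(n''_j)$. Since $q_1$ occurs only once in $x'$ and $q_2$ only once in $x''$,
we have $n'_{j_1}=m$ and $n''_{j_2}=2m$.

Let $x$ be the coloring of $uwu$ with $f$ at positions $m,\dots,m+|w|$ and
$\emptyset$ elsewhere. Use the positions $n'_j$ for $j\le j_1$, follow the
factorization of $w$ up to step $j_2$, and use the positions $n''_j-m+|w|$ for
$j\ge j_2$. In the first and last parts, the tests see the same colors as in $x'$
and $x''$. In the middle part they see $f$. Hence $x$ has a run, and so it is
valid. A factorization $uwu=w_1w_2w_3$ witnessing validity has $|w_1|\ge m$ and
$|w_3|\ge m$. No word of $L$ is longer than $m$, so $w=w_2\in L$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:isolates}}

\begin{proof}
The case $i=0$ is clear. Assume the claim for $i$, and consider $M_{i+1}$. Among
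the old worlds, $\varphi_i$ still holds exactly at $o_i$. It fails at all middle
worlds, since $p_i$ does. As $q_1$ and $q_2$ fail at $o_i$, the formula $\theta_i$
holds at a middle world if and only if some path from there to $o_i$ is a valid
colored word. By (P2), $\theta_i$ is false at $b$ and true at every $g_x$.

Every $L$-successor of $y_0$ that satisfies $r_{i+1}$ is one of the $g_x$. In case
(F), this is because paths of length at most $m$ from $y_0$ end in its stem or in
some $g_x$. In case (E), the only other world satisfying $r_{i+1}$ is $b$, which
is not reachable from $y_0$. So $\varphi_{i+1}$ holds at $y_0$. It fails at $z_0$,
which has the $u$-successor $b$. It fails at all other worlds because $p_{i+1}$
does.\qed
\end{proof}

\begin{remark}\label{rem:five}
In case (F) we may identify all $p_i$ with $i\ge1$ with one variable $p$, and all
$r_i$ with one variable $r$. The only step affected is that $\varphi_{i+1}$ fails
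at old worlds. An old world satisfying $p$ is the start of an earlier stem, so it
has an old $u$-successor satisfying $r$. Moreover, $\theta_i$ fails at all old
worlds, since $o_i$ has no incoming edge in $M_i$ and does not satisfy $q_1$. So
the step remains correct. The proofs of Lemmas~\ref{lem:stem}
and~\ref{lem:double} do not use that these variables are distinct.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:stem}}

\begin{proof}
Suppose that every subformula true at $b$ is true at some $g_x$. We show by
induction that every subformula has the same value at $y_j$ as at $z_j$, for all
$j$. This is clear for variables and Boolean connectives.

Let $\Diamond_K\chi$ hold at one of $y_j,z_j$, witnessed by a path labelled
$w\in K$. We find a witness with the same label for the other world.
\begin{itemize}
\item If the path stays in its stem, use the parallel path and the induction
hypothesis for $\chi$.
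\item If it meets some $g_x$, follow the other stem to $g_x$ and continue as
before.
\item If it passes through $b$ and continues, go through any $g_x$ instead, which
has copies of all edges leaving $b$.
\item If it ends at $b$, then $\chi$ holds at some $g_x$ by assumption, and we end
there instead.
\end{itemize}
Hence the whole formula has the same value at $y_0$ and $z_0$, a
contradiction.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:double}}

\begin{proof}
Let $\chi_0$ be the given formula. Call a subformula $\Diamond_K\chi$ of $\chi_0$
\emph{active} if its truth value is not constant on the middle worlds. If $\chi$
holds somewhere in $Z$, then $\Diamond_K\chi$ holds at all middle worlds, by (P1)
and because $K$ contains a nonempty word. Since no edge leaves $Z$, we obtain:
\begin{equation}\label{eq:active}
\text{if $\Diamond_K\chi$ is active, then $\chi$ and $\Diamond_K\chi$ are false
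throughout $Z$.}
\end{equation}

Let $\Diamond_K\chi$ be an active subformula such that $\chi$ has no active
subformula. On middle worlds, the value of $\chi$ then depends only on the
valuation. It is false at the hubs by~\eqref{eq:active}, and hence at all ordinary
worlds. But $\Diamond_K\chi$ holds at some middle world. By (P3)
and~\eqref{eq:active}, $\chi$ must hold at $o_i$, and at no other old world. So
$\chi$ isolates $o_i$ in $M_i$. Every active subformula contains a minimal one, so
it suffices to find two disjoint active subformulas.

Suppose that there are no two such subformulas. Then the active subformulas are
nested. List them from the outside in as $\delta_j=\Diamond_{K_j}\chi_j$ for
$1\le j\le d$. We have $d\ge1$, since $\chi_0$ distinguishes the worlds $b$ and
$g_x$, which have equal valuations. Since $\chi_0$ is shallow, $d<\ell_\cK(L)$.

For $0\le j<d$, the formula $\chi_j$ is a Boolean combination of variables,
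inactive modal subformulas, and possibly $\delta_{j+1}$. So there is a function
$F_j$ such that, at every middle world, the value of $\chi_j$ is $F_j(V,\beta)$,
where $V$ is the valuation and $\beta$ is the value of $\delta_{j+1}$. Let $V_c$
be the valuation of the hub $h_c$. For $1\le j<d$, evaluating at $h_c$ gives
$F_j(V_c,0)=0$ by~\eqref{eq:active}. Put
\[T_j=\{c\mid F_j(V_c,1)=1\}\quad(1\le j<d),\qquad
J=\{j\ge1\mid\chi_j\text{ holds at }o_i\}.\]
For $1\le j<d$, the formula $\chi_j$ thus holds at an ordinary world if and only
if the color is in $T_j$ and $\delta_{j+1}$ holds. As shown above, $\chi_d$ holds
at no ordinary world. By (P3) and~\eqref{eq:active}, $\delta_j$ holds at a middle
world $v$ if and only if
\begin{itemize}
\item $j\in J$ and $o_i$ is a $K_j$-successor of $v$, or
\item $j<d$ and some $K_j$-successor of $v$ is a middle world that has its color
in $T_j$ and satisfies $\delta_{j+1}$.
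\end{itemize}
Unfolding this recursion, $\delta_1$ holds at $v$ if and only if some path from
$v$ to $o_i$, read as a colored word, has a run of the chain given by the $K_j$,
the $T_j$ and $J$.

For every valid plain $x$, the worlds $b$ and $g_x$ have equal valuations and
differ on $\chi_0$, so they differ on $\delta_1$. By (P2), if $\delta_1$ holds at
$b$, then it holds at $g_x$. Hence $\delta_1$ is false at $b$ and true at every
$g_x$. By (P2) again, no invalid plain word has a run, and every valid plain word
has one. The chain is therefore exact. Lemma~\ref{lem:chain} gives
$\ell_\cK(L)\le d$, a contradiction.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Both worlds of $M_0$ have a $K$-successor for every $K\in\cK$. By induction on
formulas, every variable-free extended formula is therefore constant on $M_0$.
This proves the case $i=0$.

Let a shallow formula isolate $o_{i+1}=y_0$ in $M_{i+1}$. Its subformulas are
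shallow too. By Lemmas~\ref{lem:stem} and~\ref{lem:double}, it has two disjoint
subformulas that isolate $o_i$ in $M_i$. Each has weight at least $2^i$ by
induction.\qed
\end{proof}

\section{Proofs of the Representation Lemmas}

\subsection{Proof of Lemma~\ref{lem:prefix}}

\begin{proof}
Enumerate $S$ without repetition as $s_1,s_2,\dots$. Put $\xi_s(i)=1$ if $s_i$
exists and $s\preceq s_i$, and $\xi_s(i)=2$ otherwise. Write $\xi|i$ for the prefix
of $\xi$ of length $i$, and let
\[D_{s_k}=\{\xi_s|i\ :\ 1\le i\le k,\ s\in S,\ s\preceq s_i\preceq s_k\}.\]
This set is finite, since its words have length at most $k$.

For the first claim, let $s_j\preceq s_k$, and consider $\xi_s|i\in D_{s_j}$ with
$s\preceq s_i\preceq s_j$. If $i\le k$, this word is in $D_{s_k}$. If $i>k$, its
prefix $\xi_s|k$ is in $D_{s_k}$.

For the second claim, $s\preceq s_k$ implies $\xi_s|k\in D_{s_k}$. Conversely, let
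$\xi_s|i=\xi_{s'}|i$ with $s'\preceq s_i\preceq s_k$. Then $\xi_s(i)=1$, so
$s\preceq s_i\preceq s_k$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:monoid}}

\begin{proof}
For $c\in\{1,2\}$, let $H_c$ be the endomorphism of $\{1,2\}^*$ with $H_c(a)=ca$
for each letter $a$. For a word $\alpha=\alpha_1\cdots\alpha_k$, put
$H_\alpha=H_{\alpha_1}\circ\dots\circ H_{\alpha_k}$ and
$G_\alpha=\{H_\alpha(1),H_\alpha(2)\}$. The two words of $G_\alpha$ are distinct
and have length $2^k$. We use two facts.
\begin{enumerate}
\item[(a)] If $\alpha$ is a prefix of $\beta$, then $G_\beta\subseteq G_\alpha^*$,
because $G_\beta$ lies in the image of $H_\alpha$.
\item[(b)] If neither of $\alpha,\beta$ is a prefix of the other, then no word of
$G_\alpha$ is a prefix of a word of $G_\beta$. Indeed, let $\pi$ be their longest
common prefix. The words of one set begin with $H_\pi(1)$, and those of the other
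with $H_\pi(2)$.
\end{enumerate}
Take $D_s$ and $\xi_s$ from Lemma~\ref{lem:prefix}, and put
$A_s=\bigcup_{\alpha\in D_s}G_\alpha$. If $s\preceq t$, then $A_s\subseteq A_t^*$
by (a).

Conversely, let $A_s\subseteq A_t^*$. Let $\beta$ be a prefix of $\xi_s$ that is
longer than all words of $D_s\cup D_t$. It has a prefix in $D_s$, so
$H_\beta(1)\in A_s^*\subseteq A_t^*$ by (a). Hence $H_\beta(1)$ begins with a word
of $G_\alpha$ for some $\alpha\in D_t$. By (b), $\alpha$ is a prefix of $\beta$ and
thus of $\xi_s$. Therefore $s\preceq t$.\qed
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:char}}

\begin{proof}
For the first part, replace subformulas $\Box_\emptyset\varphi$ by $\top$. For
nonempty $L=K_1\cdots K_d$ with $d\le c$, replace $\Box_L$ by
$\Box_{K_1}\cdots\Box_{K_d}$.

For the second part, regard $\Box_\emptyset$ and $\Box_{\{\epsilon\}}$ as Boolean
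connectives, and delete $\emptyset$ and $\{\epsilon\}$ from $\cK$. This does not
change $\ell_\cK$ on nonempty languages. Every formula of the target logic is then
equivalent to an extended formula of the same weight and no greater modal depth.

For each $i$, choose a nonempty $L\in\cL$ with $\ell_\cK(L)\ge2^i$. Then
$L\ne\{\epsilon\}$, and (F) or (E) holds. Let $\varphi_i$ be the formula of
Section~\ref{sec:lower} for this $L$. Its size is $O(i)$, independently of $L$. By
Lemma~\ref{lem:isolates}, every equivalent formula isolates $o_i$ in $M_i$. By
Theorem~\ref{thm:lower}, an equivalent formula of the target logic has modal depth
at least $\ell_\cK(L)$ or weight at least $2^i$. In both cases its size is at
least $2^i$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
Apply Lemma~\ref{lem:monoid} to get sets $A_s$ for $\sqsubseteq$ and sets $B_s$
for $\preceq$. A \emph{pattern} is a word $\pi$ over $\{1,2,\#\}$. Let $[\pi]$ be
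the set of words obtained by replacing each $\#$ independently by $1$ or $2$. Then
$[\pi\pi']=[\pi][\pi']$, and $[\pi]$ determines $\pi$. Define morphisms from words
to patterns by $\tau(a)=1a$ and $\sigma(a)=2a2\#$ for $a\in\{1,2\}$. Put
\[\cL_s=\bigl\{\{21\},\{22\}\bigr\}\cup\bigl\{[\tau(w)]\mid w\in A_s\bigr\}
\cup\bigl\{[\sigma(w)]\mid w\in B_s\bigr\}.\]

\noindent\emph{Expressiveness.} Let $s\sqsubseteq t$ and $L\in\cL_s$. Every word of
$L$ lies in $\{21,22\}^*$ or in $\tau(A_t)^*$. So it is a concatenation of words
whose singletons belong to $\cL_t$. Hence $\Box_L\varphi$ is equivalent to a
conjunction of $|L|$ formulas, each consisting of a fixed sequence of operators of
$\ML{\cL_t}$ applied to $\varphi$. Since $\cL_s$ is finite, this gives a
translation of size $2^{O(k)}$.

Conversely, let $\ML{\cL_s}\leexpr\ML{\cL_t}$ and $w\in A_s$. Consider a model
that is a single path labelled $\tau(w)$. The value of $\Box_{[\tau(w)]}p$ at the
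first world depends on the value of $p$ at the last. By induction on formulas, the
value of an $\ML{\cL_t}$-formula at the first world depends only on the valuations
of its $(\bigcup\cL_t)^*$-successors. So $\tau(w)$ is a concatenation of words from
$\bigcup\cL_t$. All these words have even length, and those outside $\tau(A_t)$
begin with $2$. The odd-numbered letters of $\tau(w)$ are all $1$, so
$\tau(w)\in\tau(A_t)^*$ and $w\in A_t^*$. Thus $s\sqsubseteq t$.

\smallskip\noindent\emph{Succinctness.} By Theorem~\ref{thm:char} and finiteness
of $\cL_s$, it suffices to show that $s\preceq t$ if and only if every member of
$\cL_s$ is a concatenation of members of $\cL_t$. If $s\preceq t$, this follows
from $A_s\subseteq A_t^*$ and $B_s\subseteq B_t^*$.

Conversely, let $w\in B_s$, and let $[\sigma(w)]$ be a concatenation of members of
$\cL_t$. Then $\sigma(w)$ is the concatenation of their patterns. In every pattern
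$\sigma(w')$ exactly a quarter of the symbols are $\#$, while the other patterns
are nonempty and contain no $\#$. So only patterns $\sigma(w')$ with $w'\in B_t$
occur, and $w\in B_t^*$. Thus $s\preceq t$.

If $\sqsubseteq$ is $S\times S$, add $\{1\}$ and $\{2\}$ to every $\cL_s$. All
logics then have the expressive power of $\mathsf{ML}_2$, and the succinctness
argument is unchanged.\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:acc}}

\begin{proof}
Let $C_i$ be the monoid generated under concatenation by the nonempty members of
$\cL_i$. By Theorem~\ref{thm:char}, $C_1\subseteq C_2\subseteq\cdots$. Let $C$ be
the union. Call a member of $C\setminus\{\{\epsilon\}\}$ irreducible if it is not
a concatenation of two members of this set. Maximal word length is additive, so
the irreducibles generate $C$. An irreducible that lies in $C_i$ must belong to
$\cL_i$. Any finitely many irreducibles lie in a common $C_i$, so there are at
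most $k$ of them. Hence $C=C_j$ for some $j$, and Theorem~\ref{thm:char} gives the
claim.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}
Take $D_s$ and $\xi_s$ from Lemma~\ref{lem:prefix}. For $j\in\N$, let
$\eta_{j,1}=\Diamond(\Diamond^j\top\wedge\Box^{j+1}\bot)$ and
$\eta_{j,2}=\neg\eta_{j,1}$. Put
\[\gamma_s=\bigvee_{\alpha\in D_s}\ \bigwedge_{j=1}^{|\alpha|}\eta_{j,\alpha_j}.\]
If $s\preceq t$, then $\gamma_s$ implies $\gamma_t$. So
$\boxdot_{\gamma_s}\varphi$ is equivalent to
$\gamma_s\to\boxdot_{\gamma_t}\varphi$, which gives a linear translation.

Let $s\not\preceq t$. Take $\varphi_i$ and $M_i$ for $\Sigma=\{1\}$,
$L=\{\epsilon,1\}$ and $\cK=\{\{1\}\}$. Here $\ell_\cK(L)=\infty$, so every
extended formula is shallow. Extend $M_i$ to a model $M'_i$ by adding worlds
$d_0,d_1,\dots$ with empty valuations and an edge from each $d_{j+1}$ to $d_j$. Also
add an edge from every world of $M_i$ to every $d_j$ with $j\ge1$ and
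$\xi_s(j)=1$.

Every world of $M_i$ starts an infinite path, so
$\Diamond^j\top\wedge\Box^{j+1}\bot$ holds exactly at $d_j$. Hence the worlds of
$M_i$ satisfy $\eta_{j,a}$ in $M'_i$ if and only if $\xi_s(j)=a$. By
Lemma~\ref{lem:prefix}, they all satisfy $\gamma_s\wedge\neg\gamma_t$.

Write $\varphi_i$ with boxes only, and let $\varphi'_i$ result from replacing
$\Box_L$ by $\boxdot_{\gamma_s}$. The argument of each box is true at every world
with empty valuation, so the worlds $d_j$ have no effect. Among the worlds of
$M_i$, the formula $\varphi_i'$ therefore holds in $M'_i$ exactly at $o_i$.

Let $\psi\in\mathsf{ML}_1[\gamma_t]$ be equivalent to $\varphi'_i$. Define a
translation $\chi\mapsto\chi^\circ$ that fixes variables and commutes with Boolean
connectives. Put $(\boxdot_{\gamma_t}\chi)^\circ=\top$. Put
$(\Box\chi)^\circ=\bot$ if $\chi$ fails at some $d_j$ with $j\ge1$ and
$\xi_s(j)=1$, and $(\Box\chi)^\circ=\neg\Diamond\neg\chi^\circ$ otherwise. By
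induction, at each world of $M_i$ the value of $\chi^\circ$ in $M_i$ equals that of
$\chi$ in $M'_i$. So the extended formula $\psi^\circ$ isolates $o_i$ in $M_i$. Its
weight is at most the size of $\psi$, which is thus at least $2^i$ by
Theorem~\ref{thm:lower}.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Universality properties of domination up to a constant are known in descriptive
set theory, see Rosendal~\cite{Ros05}. For the implication from 1 to 2 we give a
direct argument.

\begin{proof}
Since all functions are positive, $f=O(g)$ means that $f\le cg$ everywhere for
some $c\in\N$.

\smallskip\noindent\emph{1 implies 2.} List the properties definable in the logics
as $P_1,P_2,\dots$, allowing repetitions. Let $m_s(i)$ be the least size of an
$\mathsf A_s$-formula for $P_i$, and put $\mu_s(i)=\lceil\log_2(m_s(i)+1)\rceil$.
Then $s\preceq t$ if and only if $m_t$ is bounded by a polynomial in $m_s$, that
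is, if and only if $\mu_t=O(\mu_s)$. To reverse the direction, put
$f_s(i,k)=\lceil k/\mu_s(i)\rceil$ for $i,k\in\N$. If $\mu_t\le c\mu_s$, then
$f_s\le cf_t$. If $f_s\le cf_t$, then $k=\mu_t(i)$ gives $\mu_t(i)\le c\mu_s(i)$.
Finally, identify $\N^2$ with $\N$.

\smallskip\noindent\emph{2 implies 3.} Let $v_i$ be the word over one letter whose
length is the $i$-th prime, and let $X_i=\{\epsilon,v_i\}$. Put
\[\cL_s=\bigl\{\{1\}\bigr\}\cup\bigl\{X_i^j\mid i\in\N,\ 1\le j\le f_s(i)\bigr\}.\]
In a factorization of $X_i^j$ over $\cL_t$, every factor contains $\epsilon$. So
every factor is a subset of $X_i^j$, and hence a power of $X_i$. The exponents add
up to $j$. It follows that $\ell_{\cL_t}(X_i^j)=\lceil j/f_t(i)\rceil$. Thus
$\ell_{\cL_t}$ is bounded on $\cL_s$ if and only if $f_s=O(f_t)$, and
Theorem~\ref{thm:char} applies.

\smallskip\noindent\emph{3 implies 1.} The logics in condition 3 are countable and
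have the expressive power of $\mathsf{ML}_1$.\qed
\end{proof}

\subsection{Proof of Corollary~\ref{cor:large}}

\begin{proof}
Let $|S|\le\aleph_1$. By Parovi\v cenko's theorem~\cite{Par63}, every nontrivial
Boolean algebra of size at most $\aleph_1$ embeds into $\mathcal P(\N)$ modulo
finite sets. Apply this to the subalgebra of $\mathcal P(S)$ generated by the sets
$\{s'\mid s'\preceq s\}$. We obtain sets $I_s\subseteq\N$ such that
$I_s\setminus I_t$ is finite if and only if $s\preceq t$. Put $f_s(i)=i$ for
$i\in I_s$, and $f_s(i)=1$ otherwise. These functions satisfy condition~2 of
Theorem~\ref{thm:exact}.

Now let $|S|\le2^{\aleph_0}$. Choose distinct nonempty one-letter languages $Y_s$
whose words all have length at least two, and put
\[\cL_t=\bigl\{\{1\}\bigr\}\cup\{Y_s\mid s\in S\}\cup
\bigl\{\{1\}\cup Y_s\mid s\preceq t\bigr\}.\]
The operators of the third kind are definable from the others, so the logics are
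equally expressive. If $s\preceq t$, then $\cL_s\subseteq\cL_t$. If
$s\not\preceq t$, then $\{1\}\cup Y_s$ belongs to $\cL_s$ but not to $\cL_t$. It is
not a concatenation of two or more members of $\cL_t$ either, because it has a word
of length one and no member of $\cL_t$ contains $\epsilon$.
Theorem~\ref{thm:char} gives an exponential gap.\qed
\end{proof}

\begin{thebibliography}{BCGM26}

\bibitem[AI03]{AI03}
M.~Adler and N.~Immerman.
An $n!$ lower bound on formula size.
\emph{ACM Trans. Comput. Log.}, 4(3):296--314, 2003.

\bibitem[BKS25]{BKS25}
C.~Berkholz, D.~Kuske, and C.~Schwarz.
Boolean basis, formula size, and number of modal operators.
\emph{Log. Methods Comput. Sci.}, 21(3):10:1--10:29, 2025.

\bibitem[BCGM26]{BCGM26}
N.~Bezhanishvili, B.~ten Cate, A.~Ganguly, and A.~Meier.
Modal fragments. arXiv:2603.05055, 2026.

\bibitem[FI17]{FI17}
D.~Fern\'andez-Duque and P.~Iliev.
Succinctness in subsystems of the spatial $\mu$-calculus.
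arXiv:1708.03770, 2017.

\bibitem[FG10]{FG10}
S.~Figueira and D.~Gor\'in.
On the size of shortest modal descriptions.
In \emph{Advances in Modal Logic}, volume~8, 2010.

\bibitem[FHIK13]{FHIK13}
T.~French, W.~van der Hoek, P.~Iliev, and B.~Kooi.
On the succinctness of some modal logics.
\emph{Artif. Intell.}, 197:56--85, 2013.

\bibitem[HI14]{HI14}
W.~van der Hoek and P.~Iliev.
On the relative succinctness of modal logics with union, intersection and
quantification. In \emph{AAMAS}, pages 341--348, 2014.

\bibitem[HN10]{HN10}
J.~Hubi\v cka and J.~Ne\v set\v ril.
Some examples of universal and generic partial orders.
KAM Series preprint 957, Charles University, 2010.

\bibitem[Par63]{Par63}
I.~I. Parovi\v cenko.
On a universal bicompactum of weight $\aleph$.
\emph{Dokl. Akad. Nauk SSSR}, 150:36--39, 1963.

\bibitem[Pfa26]{Pfa26}
S.~Pfau.
Boolean basis and succinctness of modal logic via Hella-Vilander games.
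In \emph{CSL}, volume 363 of \emph{LIPIcs}, article 35, 2026.

\bibitem[Ros05]{Ros05}
C.~Rosendal.
Cofinal families of Borel equivalence relations and quasiorders.
\emph{J. Symb. Log.}, 70(4):1325--1340, 2005.

\bibitem[Sch14]{Sch14}
H.~Schnoor.
The relative succinctness and expressiveness of modal logics can be arbitrarily
complex. arXiv:1410.5993, 2014.

\end{thebibliography}
\end{document}
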